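# The Exact Effect of the Smoothing Norm in Deconvolution on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization, with a Sobolev smoothing norm of integer order $p\ge1$, for the equation
$$g(t)=\int_0^1k(t-x)f(x)\,dx,\qquad -\infty<t<\infty .$$
The transform $\hat k$ is assumed bounded. Its modulus must be nonincreasing, or have a nonincreasing envelope in a sense that admits kernels with zeros, such as B-splines. It may decay at any rate. We determine, up to constant factors, the least eigenvalue of the Euler operator and the worst $L^2$ regularization error over the unit ball of $H^m(0,1)$, for every integer $m\ge1$. Both are expressed through two explicit scales. For example, if $|\hat k(\omega)|=\exp(-|\omega|^\beta)$ with $0<\beta\le1$, the best possible order of accuracy is attained exactly when $p=m$, or when $p=m-1$ and $\beta\ge1/2$.

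**1. Introduction.** The problem treated here is to recover a function $f$ on $I=(0,1)$ from its convolution with a known real kernel,
$$Kf(t)=\int_0^1k(t-x)f(x)\,dx=g(t),\qquad -\infty<t<\infty. \tag{1}$$
We assume that $\hat k$ is bounded, so that $K$ maps $L^2(I)$ into $L^2(\mathbb R)$. Tikhonov's method [2] is to
$$\text{minimize }\ \|Kf-g\|^2+\alpha\Omega_p(f),\qquad \Omega_p(f)=\|f^{(p)}\|^2+\sum_{j<p}\mu_j\|f^{(j)}\|^2, \tag{2}$$
over $H^p=H^p(I)$, where $\mu_j\ge0$. Write $R_\alpha g$ for the minimizer, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_m$ for the norm of $H^m$. The rate of convergence and the condition of (2) are measured by
$$E_m(\alpha)=\sup_{\|f\|_m\le1}\|R_\alpha Kf-f\|,\qquad \sigma(\alpha)=\inf_{\|v\|=1}\big(\|Kv\|^2+\alpha\Omega_p(v)\big). \tag{3}$$

Cullum [1] asked how rate and condition depend on $p$, on the kernel and on the smoothness of the solution. She posed the question on an interval and analyzed it on the whole line, where the Fourier transform diagonalizes the method. Her Theorems 6, 9 and 10 give matching upper and lower rates for polynomially decaying transforms with finitely many zeros, of order below $1/4$. For exponential decay they give a logarithmic upper bound that does not depend on $p$. Her Theorem 11 estimates the condition, for monotone $|\hat k|$, by the minimum of the symbol of the Euler operator.

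Natterer [3] proved optimal rates for a wide range of $p$ in Hilbert scales. Mair [4] and Nair, Pereverzev and Tautenhahn [5] treated infinitely smoothing operators. These results measure smoothness in the scale generated by the penalty and require the operator to be linked to that scale. On an interval this scale carries boundary conditions, and the Sobolev spaces are not a Hilbert scale (Neubauer [6]).

The closest earlier work we know is that of Rice and Rosenblatt [7]. They showed that the natural boundary conditions limit the rate for cubic smoothing splines and for a related finitely smoothing deconvolution problem. Whole-line results are given by Hall and Meister [8], for transforms with zeros, and by Kent and Ruppert [9], for derivative penalties. Meister [10] used compact support to overcome zeros. Lederman and Steinerberger [11] proved a sharp stability estimate for the truncated Fourier transform, which corresponds to a band-limited case of our estimate of $\sigma(\alpha)$.

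We answer Cullum's question for (1) whenever $|\hat k|^2$ has a nonincreasing envelope (Definition 1). The envelope determines a frequency $\Lambda$ and a number $\kappa\ge1$, which measures how steeply it falls before $\Lambda$. For all integers $p,m\ge1$ and small $\alpha$ we prove
$$\sigma(\alpha)\asymp\alpha\Lambda^{2p},\qquad E_m(\alpha)\asymp\Lambda^{-m}+\Lambda^{-m}\kappa^{p-m-1/2}+\Lambda^{-p-1/2}\kappa^{-1}. \tag{4}$$
The first term of $E_m$ is the limit of resolution. The second is the cost of too high an order, and the third is the cost of too low an order. The last two terms come from the endpoints and cannot be seen on the line.

Section 2 introduces the scales. Section 3 studies the solutions of the homogeneous Euler equation, which carry the endpoint effects. Section 4 proves (4), and then treats zeros, particular decay rates and noisy data.

Three classical ideas are used. Lemma 2 rests on Szegő's outer function argument. Identity (23) is a form of the Gohberg–Semencul formula [12]. The dilation in Lemma 4 is the Rellich–Pohozaev device, used for nonlocal operators by Ros-Oton and Serra [13].

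**2. The Two Scales.** Functions on $I$, and their derivatives on $I$, are extended by zero before they are transformed. We put $\tilde v(s)=\int ve^{-sx}dx$ and $\hat v(\omega)=\tilde v(i\omega)$, and we allow complex values. Constants in $\lesssim$ and $\asymp$ may depend on the kernel, its envelope, $\Omega_p$ and the orders of differentiation. They never depend on $\alpha$, which is assumed small.

*Definition 1.* Let $W\ge0$ be bounded and even. On $(0,\infty)$ let it be nonincreasing, left-continuous and not identically zero. We call $W$ an *envelope* of $k$ if
$$|\hat k|^2\lesssim W\ \text{ a.e.},\qquad \int W|\hat v|^2\lesssim\|Kv\|^2\quad\text{for all } v\in L^2(I). \tag{5}$$

If $|\hat k|$ is nonincreasing on $(0,\infty)$ and not zero a.e., then $|\hat k|^2$ is an envelope. Theorem 3 gives examples with zeros. From now on $W$ is an envelope of $k$. Put
$$W_*(\lambda)=\max_{0<\omega\le\lambda}(\omega/\lambda)^\lambda W(\omega). \tag{6}$$
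This function is positive, nonincreasing and at least $W$. It is also continuous: the maximizer stays away from $0$ locally in $\lambda$, and it is admissible for every larger $\lambda$.

*Definition 2.* Define $\Lambda$, $\ell$, $M$ and $\kappa$ by
$$W_*(\Lambda)=\alpha\Lambda^{2p},\qquad \ell(\omega)=\ln\frac{W_*(\omega)}{W_*(\Lambda)},\qquad M=\kappa\Lambda=\Lambda+\int_0^\Lambda\min\{\omega,\ell(\omega)\}\,d\omega. \tag{7}$$

Then $\Lambda\to\infty$ as $\alpha\downarrow0$. Let $N\in[0,\Lambda)$ solve $\ell(N)=N$. We have
$$M=\Lambda+N^2/2+\int_N^\Lambda\ell,\qquad 1\le\kappa\le1+N\lesssim\Lambda .$$
Set $b=W/W_*(\Lambda)$ and $\langle v\rangle^2=(2\pi)^{-1}\int b|\hat v|^2$. By (6), for $\omega>0$,
$$b(\omega)\le\max\{1,\Lambda/\omega\}^\Lambda,\qquad b(\omega)\le e^{\ell(\omega)},\qquad b(\omega)\le(eN/\omega)^N\ \text{ if }\omega\le N. \tag{8}$$

LEMMA 1. *For $v\in L^2(I)$,*
$$\|\hat v\|_{L^2(|\omega|\le N/100)}\lesssim e^{-N/4}(\langle v\rangle+\|v\|), \tag{9}$$
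$$\|\hat v\|_{L^2(|\omega|\le\Lambda/200)}\lesssim\langle v\rangle+e^{-\Lambda/8}\|v\|. \tag{10}$$
*The function $b_1=b+e^{N/2}1_{\{|\omega|\le N/100\}}$ satisfies $\int_0^\Lambda\ln^+b_1\gtrsim M-\Lambda$.*

*Proof.* For (9) we may assume $N\ge6$. Let $\omega^*$ be a maximizer in (6) for $\lambda=N$. Then $b\ge(eN/\omega^*)^N$ on $(-\omega^*,\omega^*)$. This gives (9) if $\omega^*\ge R=N/100$.

Otherwise let $d=\lfloor N/2\rfloor$, and let $P$ be the Taylor polynomial of $\hat v$ at $0$ of degree $d-1$. Then $|\hat v-P|\le(e|\omega|/d)^d\|v\|$. The Legendre bound $\sup_{|\omega|\le\omega^*}|P|\le d(2\omega^*)^{-1/2}\|P\|_{L^2(-\omega^*,\omega^*)}$ and Chebyshev's growth bound give
$$\|P\|_{L^2(-R,R)}\le(4R/\omega^*)^d\|P\|_{L^2(-\omega^*,\omega^*)}.$$
Hence
$$\|\hat v\|_{L^2(-R,R)}\le(N/\omega^*)^{N/2}\|\hat v\|_{L^2(-\omega^*,\omega^*)}+2\sqrt{2R}\,(4eR/d)^d\|v\|.$$
Since $d\ge N/3$ and $4eR/d<1/e$, (9) follows.

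Next let $2N<\lambda\le\Lambda$, and let $\omega^*$ be a maximizer for $\lambda$. If $\omega^*<\lambda/e^2$, using it for $\lambda/2$ gives $W_*(\lambda/2)\ge e^\lambda W_*(\lambda)$. Then $\ell(\lambda/2)\ge\lambda$, contrary to $\lambda/2>N$. Therefore $b(\lambda/e^2)\ge e^{\ell(\lambda)}$.

Taking $\lambda=\Lambda$ proves (10) when $\Lambda>2N$. When $\Lambda\le 2N$, (10) follows from (9). Finally, $\int_0^\Lambda\ln^+b_1$ is at least $N^2/200$ and at least $e^{-2}\int_{2N}^\Lambda\ell$, while $M-\Lambda\le2N^2+\int_{2N}^\Lambda\ell$. The last integral is omitted if $2N\ge\Lambda$. Q.E.D.

The scale $\Lambda$ governs the interior, and $M$ governs the endpoints. For an integer $q\ge1$ put
$$D_q(v)=\sum_{j<q}M^{q-j-1/2}\big(|v^{(j)}(0)|+|v^{(j)}(1)|\big).$$

LEMMA 2. *For $v\in H^q$ and $0\le j\le q$,*
$$\Lambda^{q-j}\|v^{(j)}\|+D_q(v)\lesssim\Lambda^q\langle v\rangle+\|v^{(q)}\|. \tag{11}$$

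*Proof.* Call the right side $X$. Integration by parts gives
$$s^q\tilde v(s)=\widetilde{v^{(q)}}(s)+P_0(s)-e^{-s}P_1(s),\qquad P_x(s)=\sum_{j<q}v^{(j)}(x)s^{q-1-j}. \tag{12}$$

*Part a. Interior.* Let $d$ be the sum defining $D_q(v)$ with $\Lambda$ in place of $M$. On $s=i\omega$, $|\omega|\le\Lambda/200$, the $L^2$ norm of $P_0-e^{-s}P_1$ is comparable to $d$. To see this, rescale to a fixed interval. The cross term then tends to zero, uniformly for normalized coefficients, by the Riemann–Lebesgue lemma.

Thus (10) and (12) give $d\lesssim X+\Lambda^qe^{-\Lambda/8}\|v\|$. They also give
$$\Lambda^q\|\hat v\|_{L^2(|\omega|>\Lambda/200)}\lesssim\|v^{(q)}\|+d.$$
Adding (10) and absorbing the exponentially small term, we obtain $\Lambda^q\|v\|+d\lesssim X$. The usual interpolation inequality bounds the intermediate derivatives. Since $D_q\le\kappa^qd$, the lemma holds when $\kappa$ is bounded.

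*Part b. Endpoints.* Suppose $\kappa\ge t$, where $t\ge2$ will be a large constant. Let $O$ be the outer function in $\operatorname{Re}s>0$ with $|O(i\omega)|^2=\max\{1,b_1(\omega)\}$. This modulus equals $1$ for $|\omega|>\Lambda$. For real $s\in[M/t,2M/t]$ we have $s\ge\Lambda$. The Poisson formula and Lemma 1 therefore give $\ln|O(s)|\ge ct$.

The function $O(s)\tilde v(s)(sM/(s+M))^q$ belongs to the Hardy space of the half-plane, with norm $\lesssim X+D_q(v)$. For $|\omega|\le\Lambda$ this follows from (9) and Part a, and for $|\omega|>\Lambda$ from (12). Hence, for $s$ as above,
$$|s^q\tilde v(s)|\lesssim e^{-ct}s^{-1/2}(X+D_q(v)).$$
By (12), $|P_0(s)|\lesssim s^{-1/2}\big(X+(e^{-ct}+e^{-\Lambda})D_q(v)\big)$. We bound the coefficients of $P_0$ by its maximum on $[M/t,2M/t]$, and do the same after reflecting $I$. This gives
$$D_q(v)\le Ct^q\big(X+(e^{-ct}+e^{-\Lambda})D_q(v)\big),$$
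with $C$ independent of $t$. Fix $t$ large, and then take $\alpha$ small. Q.E.D.

The next lemma provides the test functions for the opposite inequalities.

LEMMA 3. (a) *There is a real measure $\theta$ on $[0,1/(4p)]$ with*
$$|\hat\theta|\le1,\qquad b|\hat\theta|\le1,\qquad |1-\hat\theta(\omega)|\lesssim M/(M+|\omega|). \tag{13}$$
*If $\kappa\to\infty$ along a sequence, then along a subsequence $\tilde\theta(Ms)\to e^{-\tau_1/s}$ for $\operatorname{Re}s>0$, with some $\tau_1\ge0$.*

(b) *Every $\eta\in L^2(I)$ is a sum $\eta_1+\eta_2$ with $\eta_1\in H_0^{2p}$, $\|\eta_1^{(j)}\|\lesssim M^j\|\eta\|$ for $j\le2p$, and $\|(1+b)\hat\eta_2\|\lesssim\|\eta\|$.*

(c) *Any values of $\phi^{(j)}(0),\phi^{(j)}(1)$, $j<2p$, are taken by some $\phi\in H^{2p}$ with $\|(1+b)\hat\phi\|+M^{-j}\|\phi^{(j)}\|\lesssim M^{-2p}D_{2p}(\phi)$ for $j\le2p$.*

(d) *For $10\Lambda\le\xi\le20\Lambda$ there is $\phi_\xi\in C_c^\infty(I)$ with*
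$$\hat\phi_\xi(\xi)=1,\qquad \|(1+b)\hat\phi_\xi\|\lesssim1,\qquad \|\phi_\xi^{(j)}\|\asymp\Lambda^j\quad(j\ge0). \tag{14}$$

*Proof.* (a) Let $\rho(x)=3(1-x)^2$ on $[0,1]$, and let $\vartheta=1-\hat\rho$. Then $1-|\vartheta|^2$ is the transform of $\rho(|x|)-\int\rho(y)\rho(y+|x|)dy$. On $(0,1)$ this function has second derivative $6x^3$, and it vanishes at $1$ together with its first derivative. Therefore
$$1-|\vartheta(\omega)|^2=12\omega^{-2}\int_0^1x^3(1-\cos\omega x)\,dx\ge0.$$
Also $|\vartheta(\omega)|\le|\omega|/4$ and $|\hat\rho(\omega)|\le6/|\omega|$, and $\tilde\rho(z)=3/z+O(|z|^{-2})$ for $\operatorname{Re}z\ge0$.

For integers $0\le j\le N$, let $\omega_j$ be the largest point of $[N,\Lambda]$ at which $\ell\ge j$. Put $\lambda_j=8p\,\omega_j$ and $\hat\theta(\omega)=\prod_j\vartheta(\omega/\lambda_j)$. The support has length at most $\sum1/\lambda_j\le1/(4p)$. Moreover,
$$\sum_j\omega_j\le\Lambda+\int_0^\Lambda\min\{N,\ell\}\le2M,$$
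which gives the last bound in (13).

For $N\le\omega\le\Lambda$, at least $\ell(\omega)$ of the factors have modulus at most $1/e$. For $0<\omega<N$, every factor has modulus at most $\omega/(eN)$. So (8) gives $b|\hat\theta|\le1$. The stated limit follows from the expansion of $\tilde\rho$, because $\sum\lambda_j\lesssim M$ and $\max\lambda_j\lesssim M/\kappa$.

(b) If $\eta$ is supported in $[0,1/2]$, put $\hat\eta_1=(1-\hat\theta)^{2p}\hat\eta$. Then $\eta_1$ is supported in $[0,1]$, and $\hat\eta_2$ is a bounded multiple of $\hat\theta\hat\eta$. Now use (13). The other half of $I$ is treated by reflection.

(c) Let $\eta$ be the sum of the two prescribed Taylor polynomials, each multiplied by a smooth cutoff of width $1/M$. Take $\phi=\eta_2=\eta-\eta_1$.

(d) Fix $\psi\in C_c^\infty(0,1/2)$ with integral $1$. With $n=\lceil\Lambda\rceil$, put
$$\hat\phi_\xi(\omega)=\hat\psi(\omega-\xi)\big((1-e^{-i\pi\omega/\xi})/2\big)^n.$$
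The support lies in $I$ because $n\pi/\xi<1/2$. The second factor has modulus at most $\min\{1,|\omega|/\Lambda\}^\Lambda$, so (8) gives the upper bounds. The lower bounds follow from $\hat\phi_\xi(\xi)=1$. Q.E.D.

**3. The Homogeneous Euler Equation.** Put $A=\alpha^{-1}K^*K$ and $Bv=(-1)^pv^{(2p)}$. On $H^p$ use the inner product and norm
$$[u,v]=(Au,v)+(u^{(p)},v^{(p)}),\qquad [v]=[v,v]^{1/2}.$$
Since $W/\alpha=\Lambda^{2p}b$, (5) and Lemma 2 give
$$(Av,v)\asymp\Lambda^{2p}\langle v\rangle^2,\qquad\|Av\|\lesssim\Lambda^{2p}\|b\hat v\|, \tag{15}$$
$$\Lambda^p\langle v\rangle+\Lambda^{p-j}\|v^{(j)}\|+D_p(v)\lesssim[v],\qquad 0\le j\le p. \tag{16}$$
For $v\in H^l_0$ we have $Av^{(l)}=(Av)^{(l)}$. Since $b\le1$ for $|\omega|\ge\Lambda$, we also have
$$\langle v^{(l)}\rangle\le\Lambda^l\langle v\rangle+\|v^{(l)}\|. \tag{17}$$
For $w\in H^{2p}$ and $v\in H^p$, Green's formula reads
$$[w,v]=((A+B)w,v)+\sum_{i<p}(-1)^iw^{(p+i)}\bar v^{(p-1-i)}\Big|_0^1. \tag{18}$$

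We need an inverse inequality. If $Bv=Az$ with $z\in L^2(I)$, then
$$\|v^{(j)}\|\lesssim M^{j-m}\|v^{(m)}\|+M^{j-2p}\Lambda^{2p}\langle z\rangle,\qquad 0\le m\le j\le2p. \tag{19}$$
Indeed, Lemma 3(b) gives $(Bv,\eta)=\pm(v^{(m)},\eta_1^{(2p-m)})+(Az,\eta_2)$. This proves the case $j=2p$, and interpolation gives the others.

Let $Z\subset H^{2p}$ be the space of solutions of $(A+B)u=0$ in $I$. It is the orthogonal complement of $H^p_0$ for $[\cdot,\cdot]$, and has dimension $2p$. Each $u\in Z$ minimizes $[u]$ among the functions with the same endpoint derivatives of order below $p$. So Lemma 3(c), (16) and (19) give
$$[u]\asymp D_p(u),\qquad\|u^{(p+j)}\|\lesssim M^j[u]\qquad(u\in Z,\ 0\le j\le p). \tag{20}$$

Let $u_0\in Z$ have $u_0^{(p-1)}(0)=1$, with all its other endpoint derivatives of order below $p$ equal to zero. Let $u_1(x)=u_0(1-x)$. Both functions are real. If $u\in Z$ vanishes at $0$ and $1$, then $u'\in Z$, and $[u']\lesssim M[u]$ by (17) and (20). Consequently $u_0^{(j)}\in Z$ for $j<p$, and
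$$[u_0]^2\asymp M,\qquad[u_0^{(j)}]\lesssim M^{j+1/2}\ \ (j<p),\qquad\|u_0^{(p+j)}\|\lesssim M^{j+1/2}\ \ (j<2p). \tag{21}$$

Let $G\eta\in H_0^p$ solve $(A+B)w=\eta$. By (16), $[G\eta]\lesssim\Lambda^{-p}\|\eta\|$. Applying (18) with $v=u_0$ and $v=u_1$, we find for $w=G\eta$
$$w^{(p)}(0)=(\eta,u_0),\qquad w^{(p)}(1)=(-1)^p(\eta,u_1). \tag{22}$$
If $w_i=G\eta_i$, then $[w_1,w_2']+[w_1',w_2]=w_1^{(p)}\bar w_2^{(p)}\big|_0^1$, because the terms containing $A$ cancel. Evaluating both terms by (18) and using (22), we obtain
$$\begin{aligned}(\eta_1,w_2')+(w_1',\eta_2)&=(\eta_1,u_0)(u_0,\eta_2)-(\eta_1,u_1)(u_1,\eta_2)\\&=(\eta_1,u_+)(u_-,\eta_2)+(\eta_1,u_-)(u_+,\eta_2),\end{aligned} \tag{23}$$
where $u_\pm=(u_0\pm u_1)/\sqrt2$. By symmetry, $(u_+,u_-)=0$.

LEMMA 4. *For all scalars $c,c'$, we have $\|cu_0+c'u_1\|\asymp\Lambda^{1/2-p}(|c|+|c'|)$.*

*Proof.* It suffices to prove $\|u_+\|\|u_-\|\gtrsim\Lambda^{1-2p}$ and $\|u_\pm\|\lesssim\Lambda^{1/2-p}$.

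*Part a. Minorant.* Let $10\Lambda\le\xi\le20\Lambda$ and $w=Ge^{i\xi x}$. By (14),
$$\hat w(\xi)=\sup_{v\in H^p_0}|\hat v(\xi)|^2/[v]^2\gtrsim\Lambda^{-2p}.$$
Also $|d\hat w/d\omega|\le\|w\|\lesssim\Lambda^{-2p}$. So $|\hat w(\xi+\delta)|\gtrsim\Lambda^{-2p}$ for a small fixed $\delta>0$. With $\eta_1=e^{i\xi x}$ and $\eta_2=e^{i(\xi+\delta)x}$, (23) gives
$$\delta|\hat w(\xi+\delta)|\le|\hat u_+(\xi)\hat u_-(\xi+\delta)|+|\hat u_-(\xi)\hat u_+(\xi+\delta)|.$$
Integrating in $\xi$ yields the minorant.

*Part b. Majorant when $|\hat k|^2=W$.* Let $w=G\eta$ with $\|\eta\|=1$. For $t\ge1$ put $w_t(x)=w(tx)$. The quantity
$$(Aw_t,w_t)=(2\pi\alpha t)^{-1}\int W(t\omega)|\hat w(\omega)|^2d\omega$$
is nonincreasing in $t$. Differentiating at $t=1$ gives $\operatorname{Re}(Aw,xw')\le0$. Next,
$$\operatorname{Re}(w^{(p)},(xw')^{(p)})=\tfrac12|w^{(p)}(1)|^2+(p-\tfrac12)\|w^{(p)}\|^2,$$
whereas (18) gives $[w,xw']=(\eta,xw')+|w^{(p)}(1)|^2$. Therefore
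$$|w^{(p)}(1)|^2\le(2p-1)\|w^{(p)}\|^2+2\|w'\|\lesssim\Lambda^{1-2p}.$$
By (22), $\|u_1\|\lesssim\Lambda^{1/2-p}$. This proves the lemma in the present case.

We also need $\langle u_\pm\rangle\lesssim\Lambda^{1/2-p}$ in this case. Take $\eta_1=u_-$ and $\eta_2=Au_+$ in (23). The right side is $\|u_-\|^2\Lambda^{2p}\langle u_+\rangle^2$. We have $[w_2]\le\Lambda^p\langle u_+\rangle$, and $\langle w_1'\rangle\lesssim\Lambda^{1-2p}\|u_-\|$ by (16) and (17). So the left side is $\lesssim\Lambda\|u_-\|\langle u_+\rangle$. Since $\|u_-\|\asymp\Lambda^{1/2-p}$, the bound for $\langle u_+\rangle$ follows. The argument for $u_-$ is the same.

*Part c. Majorant in general.* Let $A^W$ and $u^W_\pm$ correspond to the kernel with transform $W^{1/2}$. The difference $z=u_\pm-u_\pm^W$ lies in $H_0^p$, and
$$[z]^2=((A^W-A)u_\pm^W,z)\lesssim\Lambda^p\langle u_\pm^W\rangle[z].$$
By (16) and Part b, $\|z\|\lesssim\Lambda^{1/2-p}$. Q.E.D.

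LEMMA 5. *Every $u\in Z$ has a unique representation $u=\sum_{j<p}M^{-j}(c_ju_0^{(j)}+c_j'u_1^{(j)})$. With $|c|=\sum(|c_j|+|c_j'|)$,*
$$\|u-c_0u_0-c_0'u_1\|\lesssim\kappa^{-1/2}\Lambda^{1/2-p}|c|, \tag{24}$$
$$\|u\|\lesssim\Lambda^{-p}\kappa^{-1/2}[u]. \tag{25}$$

*Proof.* Consider the map from the coefficients to the scaled values $M^{p-1-i}u^{(i)}(x)$, where $i<p$ and $x=0,1$. Its entries are bounded, by (20) and (21). Its $2\times2$ blocks vanish for $i+j<p-1$ and equal $\operatorname{diag}(1,\pm1)$ for $i+j=p-1$. It therefore has a bounded inverse, and $|c|\lesssim M^{-1/2}D_p(u)\lesssim M^{-1/2}[u]$.

By (16) and (21), $M^{-j}\|u_0^{(j)}\|\lesssim\Lambda^{1/2-p}\kappa^{1/2-j}$. This gives (24), and Lemma 4 then gives (25). Q.E.D.

Put $S=\Lambda^{-p-1/2}\kappa^{-1}=\Lambda^{1/2-p}/M$.

LEMMA 6. *Let $z\in Z$ be defined by*
$$[z,v]=y_1\bar v^{(p-1)}(1)-y_0\bar v^{(p-1)}(0)\qquad(v\in H^p), \tag{26}$$
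*and let $y=|y_0|+|y_1|$. Then $\|z\|\asymp Sy$.*

*Proof.* By (16), $[z]\lesssim M^{-1/2}y$, and (25) gives $\|z\|\lesssim Sy$. For the minorant it is enough to consider sequences $\alpha\to0$ along which $\kappa$ is bounded or tends to infinity.

*Part a. Bounded $\kappa$.* In Lemma 3(c), prescribe $\phi^{(p-1)}(0)=1$ and all other values zero. By (18),
$$|y_0|=|(z,(A+B)\phi)|\lesssim M^{p+1/2}\|z\|.$$
The same holds for $y_1$, and $M^{-p-1/2}\asymp S$ in this case.

*Part b. The limit of $u_0$ as $\kappa\to\infty$.* Put $U_\alpha(x)=M^{-1}u_0^{(p)}(x/M)$ on $(0,M)$. By (21), these functions are bounded in $H^{2p-1}(0,M)$. By (18),
$$\|U_\alpha\|^2\le[u_0]^2/M=-U_\alpha(0)\asymp1.$$
Pass to a subsequence along which $U_\alpha\to U$ weakly in $L^2(0,\infty)$ and locally in $C^{2p-2}[0,\infty)$. Then $U\in H^{2p-1}(0,\infty)$. The number $\tau=-U(0)$ satisfies $\tau\asymp1$ and $\|U\|^2\le\tau$. Put $\Phi=1+\tilde U$. By (12), $(Ms)^p\tilde u_0(Ms)\to\Phi(s)$ for $\operatorname{Re}s>0$.

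Take $\eta_1=\eta_2=e^{-\bar\zeta x}$ in (23), with $\operatorname{Re}\zeta>0$, and drop the term containing $u_1$. This gives
$$|\tilde u_0(\zeta)|^2\ge2\operatorname{Re}\zeta\,\sup_{v\in H_0^p}|\tilde v(\zeta)|^2/[v]^2. \tag{27}$$
Use $\zeta=Ms$ and $v=\theta*\psi$, where $\psi(x)=M^{1/2-p}\Psi(Mx)$ and $\Psi\in C_c^\infty(0,\infty)$. By (13),
$$[v]^2\le\|\Psi^{(p)}\|^2+C\kappa^{-2p}\|\Psi\|^2.$$
Along a further subsequence, Lemma 3(a) and (27) yield
$$|\Phi(s)|^2\ge|e^{-\tau_1/s}|^2\cdot2\operatorname{Re}s\,\big|\widetilde{\Psi^{(p)}}(s)\big|^2/\|\Psi^{(p)}\|^2.$$
The functions $\Psi^{(p)}$ are dense in $L^2(0,\infty)$. Hence $|\Phi(s)|\ge|e^{-\tau_1/s}|$, and $|\Phi(i\omega)|\ge1$ a.e.

On the other hand, Fourier inversion for the even extension of $U$ gives
$$\int(|\Phi(i\omega)|^2-1)\,d\omega=2\pi(\|U\|^2+U(0))\le0.$$
So $|\Phi(i\omega)|=1$ a.e., and $\|U\|^2=\tau$. Since $\Phi$ is the Poisson integral of its boundary values,
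$$0\le-\ln|\Phi(s)|\le\tau_1\operatorname{Re}(1/s).$$
By the Herglotz representation, $-\ln|\Phi|$ is a multiple of $\operatorname{Re}(1/s)$. Expanding at $s=+\infty$ identifies $\Phi(s)=e^{-\tau/s}$ and determines the derivatives of $U$ at $0$.

Moreover, $\|U\|^2=\tau$ forces strong convergence in $L^2$. Thus $U_\alpha$ tends to zero in $L^2(M-1,M)$, and by interpolation also in $C^{2p-2}[M-1,M]$. We have proved
$$U_\alpha^{(j)}(0)\to\frac{(-\tau)^{j+1}}{(j+1)!},\qquad U_\alpha^{(j)}(M)\to0\qquad(0\le j\le2p-2). \tag{28}$$

*Part c. The coefficients of $z$.* By (18) and (26), $z^{(p)}(x)=y_x$ and $z^{(p+i)}(x)=0$ for $x=0,1$ and $1\le i<p$. In the notation of Lemma 5,
$$M^{-1-i}z^{(p+i)}(0)=\sum_j\big(c_jU_\alpha^{(i+j)}(0)\pm c_j'U_\alpha^{(i+j)}(M)\big),$$
and similarly at $1$. By (28), this system tends to two copies of the matrix $\big((-\tau)^{i+j+1}/(i+j+1)!\big)_{0\le i,j<p}$, up to signs of rows and columns.

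Suppose that $\sum_jx_j/(i+j+1)!=a\delta_{i0}$ for $0\le i<p$. The polynomial
$$Q(i)=\sum_jx_j(i+j+2)\cdots(i+p)$$
has $j$th term of degree $p-1-j$. It vanishes at $1,\dots,p-1$, and $Q(0)=a\,p!$. Thus $a=0$ forces $x=0$, and $a=1$ gives $x_0=(-1)^{p-1}p$. The limiting matrix is therefore invertible, and
$$M|c|\lesssim y,\qquad M(|c_0|+|c_0'|)=(p/\tau+o(1))\,y.$$
Lemma 4 and (24) now give $\|z\|\gtrsim Sy$. Q.E.D.

**4. General Convolution Equations.** We can now determine the rate and the condition.

THEOREM 1. *Let $k$ have an envelope $W$, and let $p,m\ge1$ be integers. For all sufficiently small $\alpha$,*
$$\sigma(\alpha)\asymp\alpha\Lambda^{2p},\qquad E_m(\alpha)\asymp\Lambda^{-m}+\Lambda^{-m}\kappa^{p-m-1/2}+\Lambda^{-p-1/2}\kappa^{-1}.$$
*Moreover, for some constant $c>0$,*
$$W_*(c\Lambda)^{-1/2}\lesssim\|R_\alpha\|\lesssim W_*(\Lambda)^{-1/2}. \tag{29}$$

THEOREM 2. *Under the same hypotheses, let $f\in H^{p+2}$ and $y=|f^{(p)}(0)|+|f^{(p)}(1)|$. There are constants $c,C>0$, independent of $f$ and $\alpha$, such that*
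$$cy-C\Lambda^{-1/2}\|f\|_{p+2}\le S^{-1}\|R_\alpha Kf-f\|\le Cy+C\Lambda^{-1/2}\|f\|_{p+2}. \tag{30}$$

*Comments.* By Theorem 2, the third term of $E_m$ is the exact rate for every individual $f\in H^{p+2}$ with $y\ne0$, even an analytic one.

The estimates of $E_m$ and $\sigma$ also apply to the family $(K+\alpha B)f=g$ of [1, Theorem 13], for $\hat k\ge0$. That family uses data on $I$ only. With exact data it coincides with (2) for the kernel whose transform is $\hat k^{1/2}$, and one uses an envelope of that kernel.

*Proof of Theorems 1 and 2.* In Parts a–c we take all $\mu_j=0$. Write $f_\alpha=R_\alpha Kf$ and $h=f-f_\alpha$. The function $f_\alpha$ minimizes
$$J(v)=(A(f-v),f-v)+\|v^{(p)}\|^2,$$
and $[f_\alpha,v]=(Af,v)$ for all $v\in H^p$. If $f\in H^p$, then $[h,v]=(f^{(p)},v^{(p)})$.

*Part a. Majorant for $m\le p$.* Let $\|f\|_m\le1$ and $l=p-m$. Define $F\in H_0^p$ by $[F,v]=(f^{(m)},v^{(p)})$ for $v\in H_0^p$. Then $[F]\le1$. Differentiating the equation for $F$ $l$ times shows that $h_1=F^{(l)}$ satisfies $(A+B)h_1=Bf$ in the sense of distributions on $I$. By (16) and (17),
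$$\|h_1\|+\langle h_1\rangle\lesssim\Lambda^{-m},\qquad\|h_1^{(m)}\|\le1.$$
The function $v=f-h_1$ satisfies $Bv=Ah_1$. So $v\in H^{2p}$, and (19) gives $\|v^{(p)}\|\lesssim M^l$. Hence $J(v)\lesssim M^{2l}$.

Since $(A+B)v=Af$, the difference $f_\alpha-v$ lies in $Z$. Also $[f_\alpha-v]^2=J(v)-J(f_\alpha)\lesssim M^{2l}$. By (25),
$$\|h\|\lesssim\Lambda^{-m}+\Lambda^{-p}\kappa^{-1/2}M^l=\Lambda^{-m}+\Lambda^{-m}\kappa^{p-m-1/2}.$$
Using $J(f_\alpha)\le J(v)$, we also obtain
$$\|f_\alpha\|_p\lesssim M^{p-m}\|f\|_m\qquad(m\le p). \tag{31}$$

*Part b. Majorant for $m>p$, and Theorem 2.* For $\|\eta\|=1$, define $w\in H^p$ by $[w,v]=(\eta,v)$ for all $v\in H^p$. Then $(A+B)w=\eta$, $w^{(p)}\in H_0^p$ and $[w]\lesssim\Lambda^{-p}$. The orthogonal projection of $w$ on $Z$ has the same endpoint derivatives of order below $p$. So (20) and (25) give
$$D_p(w)\asymp\sup_{u\in Z}|(\eta,u)|/[u]\lesssim\Lambda^{-p}\kappa^{-1/2}. \tag{32}$$
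We claim that
$$|(\psi,w^{(j)})|\lesssim\Lambda^{-1/2}S\|\psi\|_1\qquad(\psi\in H^1,\ j<p). \tag{33}$$

For $j\le p-2$, this follows from $\|w^{(j)}\|\lesssim\Lambda^{-p-2}$ and $\kappa\lesssim\Lambda$. For $j=p-1\ge1$, integrate by parts. The endpoint values of $w^{(p-2)}$ are $\lesssim S/M$ by (32), and the remaining integral has just been estimated. For $p=1$, extend $\psi$ boundedly to $H^1(\mathbb R)$. By (9),
$$\|(1+|\omega|)^{-1}\hat w\|\lesssim(1+N)^{-1}(\langle w\rangle+\|w\|)\lesssim\kappa^{-1}\Lambda^{-2}=\Lambda^{-1/2}S.$$
This proves (33).

Now let $f\in H^{p+1}$, and define $z$ by (26) with $y_x=f^{(p)}(x)$. Then
$$(h-z,\eta)=[h-z,w]=-(f^{(p+1)},w^{(p-1)}).$$
By (16), $\|h-z\|\lesssim\Lambda^{-p-1}\|f\|_{p+1}$. If $f\in H^{p+2}$, then (33) gives $\|h-z\|\lesssim\Lambda^{-1/2}S\|f\|_{p+2}$. Lemma 6 now proves (30) and the majorant for every $m>p$.

*Part c. Minorants.* Theorem 2 with $f=x^p$ gives $E_m\gtrsim S$. For $f=\phi=\phi_\xi$ we have $(h,(A+B)\phi)=\|\phi^{(p)}\|^2$. By (14) and (15), $\|h\|\gtrsim1$, and therefore $E_m\gtrsim\Lambda^{-m}$.

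The middle term matters only for $m<p$. In that case put $q=2p-m$ and $\eta=u_0/\|u_0\|$. By Lemma 4, (21) and (32), $D_p(w)\gtrsim\Lambda^{-p}\kappa^{-1/2}$. For any $f\in H^m$,
$$(h,\eta)=(f,\eta-Aw)=(f,Bw)=\pm(f^{(m)},w^{(q)}).$$
Choosing $f$ to be an $m$-fold integral of $w^{(q)}$ shows that $\|w^{(q)}\|\lesssim E_m$. Lemma 2, applied with order $q$, gives
$$\Lambda^{-m}\kappa^{p-m-1/2}\lesssim M^{p-m}D_p(w)\le D_q(w)\lesssim\Lambda^q\langle w\rangle+\|w^{(q)}\|\lesssim\Lambda^{-m}+E_m\lesssim E_m.$$

*Part d. Lower-order terms.* Let $f_\alpha^*$ be the regularized solution for the full norm $\Omega_p$. Then
$$[f_\alpha-f_\alpha^*,v]=\sum_{j<p}\mu_j\big((f_\alpha^*)^{(j)},v^{(j)}\big).$$
By (16), $\|f_\alpha-f_\alpha^*\|_p\lesssim\Lambda^{-1}\|f_\alpha^*\|_p$, so that $\|f^*_\alpha\|_p\lesssim\|f_\alpha\|_p$. Take $v=w$, and use (31) and (33). This gives
$$\|f_\alpha-f_\alpha^*\|\lesssim\Lambda^{-1/2}S\,M^{\max\{p-m,0\}}\|f\|_m.$$
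The coefficient on the right is $o(E_m)$, and for $m=p+2$ the bound fits the remainder in (30). Both rate estimates therefore persist.

*Part e. Condition.* Inequality (16) gives $\sigma(\alpha)\gtrsim\alpha\Lambda^{2p}$, and testing with $\phi_\xi$ gives the reverse inequality. If $v=R_\alpha e$, then $\|Kv\|^2+\alpha\Omega_p(v)=(e,Kv)\le\|e\|^2$. Thus $\|R_\alpha\|\le\sigma(\alpha)^{-1/2}$.

Finally, carry out the construction in Lemma 3(d) with any large $\lambda$ in place of $\Lambda$. It gives a function $\phi$ with
$$\|\phi\|\ge1,\qquad\|\phi\|_j\lesssim\lambda^j,\qquad\|K\phi\|^2\lesssim W_*(\lambda). \tag{34}$$
Take $\lambda=c\Lambda$ with $c$ small. Since $E_p\lesssim\Lambda^{-p}$, we have $\|R_\alpha K\phi-\phi\|\le1/2$. This proves the minorant in (29). Q.E.D.

For polynomial and subexponential decay, an envelope exists regardless of the order and number of the zeros, provided that local averages have the right size.

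THEOREM 3. *Let $W(\omega)=(1+|\omega|)^{-2r}\exp(-2a|\omega|^\beta)$, where $r,a\ge0$ and $0<\beta<1$. Suppose that $|\hat k|^2\lesssim W$ and that, for some $R>0$,*
$$\int_\omega^{\omega+R}|\hat k|^2\gtrsim W(\omega)\qquad\text{for all large }\omega.$$
*Then $W$ is an envelope of $k$.*

*Proof.* We use the Logvinenko–Sereda theorem [14]: if a measurable set $\Gamma$ meets every interval of some fixed length in measure at least $\delta>0$, then $\int|\hat v|^2\lesssim\int_\Gamma|\hat v|^2$ for all $v\in L^2$ supported in a fixed bounded interval. The function $W$ varies by a bounded factor on intervals of length $R$. The hypotheses therefore show that $\Gamma=\{|\hat k|^2\ge cW\}$ is such a set when $c$ is small.

Let $w=W^{1/2}$. It satisfies $w(\xi)\le w(\omega-\xi)/w(\omega)\le1/w(\xi)$. Since $\beta<1$, there is a nonzero $\chi\ge0$ with compactly supported inverse transform and $\int\chi/w<\infty$. One may take the squared modulus of the transform of a compactly supported Gevrey function of order below $1/\beta$.

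Then $\chi*w\asymp w$. For $v\in L^2(I)$, the product $(\chi*w)\hat v$ is the transform of a function supported in a fixed interval. Hence
$$\int W|\hat v|^2\lesssim\int_\Gamma W|\hat v|^2\lesssim\|Kv\|^2.\qquad\text{Q.E.D.}$$

*Comments.* A B-spline of order $r$ satisfies Theorem 3 with $a=0$. Its transform has infinitely many zeros of order $r$, which [1, Theorem 9] excludes. The minimum of the symbol $|\hat k|^2+\alpha\omega^{2p}$ is $O(\alpha)$, but the true least eigenvalue has order $\alpha^{r/(p+r)}$.

We now evaluate the scales for particular decay rates and allow errors in the data. For a fixed, sufficiently small $\alpha_0$, put
$$T(\epsilon)=\inf_{0<\alpha\le\alpha_0}\ \sup\{\|R_\alpha(Kf+e)-f\|:\ \|f\|_m\le1,\ \|e\|\le\epsilon\}.$$
Let $L=\ln(1/\alpha)$ and $L_\epsilon=\ln(1/\epsilon)$.

THEOREM 4. *Let $p,m\ge1$ be integers. Suppose that $k$ has an envelope which, for large $\omega$, satisfies one of the conditions in the table. Put $\beta=0$ in case (a) and $\beta=1$ in case (c), and let*
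$$\gamma=\min\{m,\ m-\beta(p-m-\tfrac12),\ p+\tfrac12+\beta\}.$$
*Then $\kappa\asymp\Lambda^\beta$ and $E_m(\alpha)\asymp\Lambda^{-\gamma}$. The order of $\Lambda$, and for $\gamma>0$ the order of $T(\epsilon)$ as $\epsilon\downarrow0$, are as follows.*

| Case | Envelope | $\Lambda$ | $T(\epsilon)$ |
|---|---|---|---|
| (a) | $W\asymp\omega^{-2r}$, $r>0$ | $\alpha^{-1/(2p+2r)}$ | $\epsilon^{\gamma/(\gamma+r)}$ |
| (b) | $\ln(1/W)\asymp\omega^\beta$, $0<\beta\le1$ | $L^{1/\beta}$ | $L_\epsilon^{-\gamma/\beta}$ |
| (c) | $W\le\exp(-c\omega^{\nu})$, $c>0$, $\nu>1$ | $L/\ln L$ | $(L_\epsilon/\ln L_\epsilon)^{-\gamma}$ |

*If $\gamma\le0$, then $T(\epsilon)$ does not tend to zero. The best order attainable by any method is the entry for $T(\epsilon)$ with $\gamma=m$. Tikhonov's method attains it exactly when*

- *$p\ge m$, in case (a);*
- *$p=m$, in case (b) with $\beta<1/2$;*
- *$p=m$ or $p=m-1$, in case (b) with $\beta\ge1/2$ and in case (c).*

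*Proof.* By (6),
$$\ln(1/W_*(\lambda))=\min_{\omega\le\lambda}\{\ln(1/W(\omega))+\lambda\ln(\lambda/\omega)\}.$$
In case (a), $W_*(\lambda)\asymp\lambda^{-2r}$ for large $\lambda$. Then $\ell(\omega)\le C+2r\ln(\Lambda/\omega)$, and $\kappa\asymp1$.

In case (b), splitting the minimum at $\omega=\lambda/2$ gives $\ln(1/W_*(\lambda))\asymp\lambda^\beta$. Thus $\ell\lesssim\Lambda^\beta$ on $[0,\Lambda]$, with the reverse inequality on $[0,c\Lambda]$ for small $c$. Hence $\kappa\asymp\Lambda^\beta$.

In case (c), a fixed $\omega$ gives $\ln(1/W_*(\lambda))\lesssim\lambda\ln\lambda$. Splitting at $\omega=\lambda^t$, with $1/\nu<t<1$, gives the reverse inequality. So $\ell(\omega)\ge\omega$ on $[0,c\Lambda]$ for small $c$, and $\kappa\asymp\Lambda$.

The orders of $\Lambda$ and $E_m$ now follow from (7) and Theorem 1.

The supremum defining $T$ lies between the maximum and the sum of $E_m(\alpha)$ and $\epsilon\|R_\alpha\|$. By (29), $\|R_\alpha\|\asymp\Lambda^r$ in case (a). In cases (b) and (c), $\ln\|R_\alpha\|$ is comparable to $\Lambda^\beta$ and to $\Lambda\ln\Lambda$, respectively. Minimizing over $\Lambda$ gives the assertions about $T$.

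For an arbitrary method, take $\phi$ from (34), and choose $\lambda$ with $\lambda^{-m}W_*(\lambda)^{1/2}=\epsilon$. For small fixed $c$, both functions $\pm c\lambda^{-m}\phi$ lie in the unit ball of $H^m$ and are compatible with the data $g=0$. Every method therefore has error $\gtrsim\lambda^{-m}$, which is the entry with $\gamma=m$. That order is attained with $p=m$. The final list records the integer solutions of $\gamma=m$. Q.E.D.

*Comments.* For Poisson, Gaussian and band-limited kernels with monotone modulus,
$$\gamma=\min\{m,\ 2m-p+\tfrac12,\ p+\tfrac32\}.$$
The rate thus depends on $p$ in both directions, although the whole-line bound of [1, Theorem 9(b)] does not involve $p$. For the Gaussian, the least eigenvalue has order $\alpha(L/\ln L)^{2p}$, whereas the minimum of the symbol has order $\alpha L^p$.

**5. Summary.** For convolution on an interval with a monotone envelope, the scale $\Lambda$ determines the condition of the regularized problem. Together with the steepness $\kappa$, it determines the rate of convergence for every pair of integer orders $p,m\ge1$. When the envelope decays polynomially, overestimating the smoothness of the solution costs nothing in the order of the error. For the faster decay rates in Theorem 4, at most two orders of the smoothing norm are effective.

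The estimates are exact in order, and we have not determined their constants. They do not cover noninteger smoothness, unbounded transforms, or kernels without an envelope. Data restricted to $I$ are covered only for the positive kernels described after Theorem 2.

**References**

1. J. CULLUM, "The effective choice of the smoothing norm in regularization," *Math. Comp.*, v. 33, 1979, pp. 149–170.
2. A. N. TIKHONOV, "Solution of incorrectly formulated problems and the regularization method," *Soviet Math. Dokl.*, v. 4, 1963, pp. 1035–1038.
3. F. NATTERER, "Error bounds for Tikhonov regularization in Hilbert scales," *Applicable Anal.*, v. 18, 1984, pp. 29–37.
4. B. A. MAIR, "Tikhonov regularization for finitely and infinitely smoothing operators," *SIAM J. Math. Anal.*, v. 25, 1994, pp. 135–147.
5. M. T. NAIR, S. V. PEREVERZEV & U. TAUTENHAHN, "Regularization in Hilbert scales under general smoothing conditions," *Inverse Problems*, v. 21, 2005, pp. 1851–1869.
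6. A. NEUBAUER, "When do Sobolev spaces form a Hilbert scale?," *Proc. Amer. Math. Soc.*, v. 103, 1988, pp. 557–562.
7. J. RICE & M. ROSENBLATT, "Smoothing splines: regression, derivatives and deconvolution," *Ann. Statist.*, v. 11, 1983, pp. 141–156.
8. P. HALL & A. MEISTER, "A ridge-parameter approach to deconvolution," *Ann. Statist.*, v. 35, 2007, pp. 1535–1558.
9. D. KENT & D. RUPPERT, "Smoothness-penalized deconvolution (SPeD) of a density estimate," arXiv:2205.09800.
10. A. MEISTER, "Deconvolving compactly supported densities," *Math. Methods Statist.*, v. 16, 2007, pp. 63–76.
11. R. R. LEDERMAN & S. STEINERBERGER, "Stability estimates for truncated Fourier and Laplace transforms," arXiv:1605.03866.
12. I. C. GOHBERG & A. A. SEMENCUL, "On the inversion of finite Toeplitz matrices and their continuous analogs," *Mat. Issled.*, v. 7, 1972, pp. 201–223.
13. X. ROS-OTON & J. SERRA, "The Pohozaev identity for the fractional Laplacian," *Arch. Ration. Mech. Anal.*, v. 213, 2014, pp. 587–628.
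14. O. KOVRIJKINE, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, v. 129, 2001, pp. 3037–3047.
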